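# HIGHER-ORDER CONDITIONS FOR OPTIMIZATION PROBLEMS WITH CONSTRAINTS: WHEN REGULAR ARCS SUFFICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent sets of order $k$ yield a necessary optimality condition which is checked along regular arcs. For finite dimensional problems with $C^k$ data, we determine the orders at which its strict form characterizes growth of order $k$ (constraint violation being counted when no qualification holds). It does so at every order for convex programs with finitely many constraints. For nonconvex nonlinear programs, it does so exactly up to order 5 under linear independence and strict complementarity, 4 under linear independence alone, 3 when the multiplier is unique, and 2 in general. The limit is 3 for nondegenerate semidefinite and second-order cone programs, and 1 for arbitrary closed convex constraint sets. Beyond each limit, arcs of multiplicity exponential in the dimension may be needed. As a by-product, the best exponent in the local error bound of a finite system of convex analytic inequalities is shown to be an integer, and its possible values for polynomials of given degree are listed.

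**Key words.** error bound, essential local minimizer, higher-order optimality conditions, mathematical programming, projective tangent set, regular arc

**AMS subject classifications.** 90C30, 90C46, 90C25, 90C22, 14P10

## 1. Introduction

The oldest way of testing a candidate minimizer is to restrict the problem to curves. Peano's example shows that lines are not enough (see [13]). Parabolas give second-order conditions for nonlinear programs in which necessity and sufficiency differ only by the strictness of an inequality [1], [15]. Curves of higher degree give necessary conditions of any order [7], [10], [14]. It is natural to ask whether these also become sufficient when their inequalities are made strict.

In [21] Penot defined projective tangent sets of every order $k$, but he developed the corresponding conditions only for $k=2$. He also considered tangent sets with fractional exponents, which correspond to singular curves, and left aside their relation to the higher-order tests of [9]. Here we determine, for the standard classes of constraints, how far the tests along regular arcs remain free of a gap, and how singular the arcs must be afterwards.

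The answer is Theorem 4.3. For convex programs with finitely many smooth constraints there is no gap at any order, and no qualification is needed when growth is understood in the "essential" sense of [21]. For nonconvex programs, each classical weakening of the regularity assumption costs exactly one order. The last order without a gap is 5 under linear independence with strict complementarity, 4 under linear independence, 3 with a unique multiplier, and 2 under the Mangasarian–Fromovitz condition. It is 3 for nondegenerate semidefinite and second-order cone programs. In each case the breakdown is abrupt: at the next order, a nonoptimal point of a problem with at most $3n$ variables may pass the strict test along all arcs of multiplicity less than $2^{n-1}$.

All spaces are finite dimensional. The test is described in section 2. Section 3 treats minimization over cones and estimates the multiplicity needed at an arbitrary order. Section 4 contains the results for mathematical programs and an application to error bounds. Earlier work, including the cases of Theorem 4.3 which were already known, is discussed in section 5.

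## 2. Tangent sets and critical arcs

Let $X$ and $Z$ be Euclidean spaces, let $C\subset Z$ be closed and convex, and consider

$$(\mathcal M)\qquad \text{minimize } f(x):\ x\in F:=g^{-1}(C).$$

The point under study is $0\in F$. We assume that $f(0)=0$ and that $f$ and $g$ are of class $C^k$ near $0$, with $k\ge1$. We set

$$f_j(v):=\frac1{j!}f^{(j)}(0)v^j,\qquad \varphi(x):=\max\{f(x),\,d(g(x),C)\}.$$

Indices of sequences are omitted, and subsequences are taken without relabeling. For a sequence $x\to0$ we write $t:=\|x\|$. The notation $a\asymp b$ means that $a/b$ stays between two positive constants, and $a\sim b$ means that $a/b\to1$.

**DEFINITION 1.** A sequence $x\to0$, $x\ne0$, is *$k$-critical* if $\varphi(x)=o(t^k)$. The origin is an *essential local minimizer of order $k$* if there is no such sequence, that is, if $\varphi(x)\ge c\|x\|^k$ near $0$ for some $c>0$.

For $k=2$ this is the notion of [21, section 5]. It implies strict local minimality.

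**DEFINITION 2.** An *arc* is a nonzero polynomial mapping $\gamma:\mathbb R_+\to X$ with $\gamma(0)=0$. Its *multiplicity* is its order of vanishing at $0$, and it is *regular* if this order is one. It is *$k$-critical* if

$$\liminf_{\tau\downarrow0}\ \varphi(\gamma(\tau))/\|\gamma(\tau)\|^k=0 .$$

An essential local minimizer of order $k$ obviously satisfies the condition

$$(\mathrm A_k)\qquad\text{no regular arc is $k$-critical.}$$

Our subject is the converse.

Let us express $(\mathrm A_k)$ through tangent sets. For $k\ge2$, the set $\widehat T^k(F,0,v_1,\dots,v_{k-1})$ of [21] consists of the pairs $(w,r)\in X\times\mathbb R_+$ for which there are sequences $\tau\downarrow0$, $w'\to w$, $r'\to r$, with $r'>0$, $\tau/r'\to0$, and

$$\sum_{j<k}\frac{\tau^j}{j!}v_j+\frac{\tau^k}{k!}\frac{w'}{r'}\in F. \tag{1}$$

Its section at $r=1$ is the ordinary tangent set $T^k(F,0,v_1,\dots,v_{k-1})$, and $T^1(F,0)$ is the contingent cone. We call $(v_1,\dots,v_k)$ a *regular tangent jet* if $v_1\neq0$ and $v_k\in T^k(F,0,v_1,\dots,v_{k-1})$. We denote by $c_j=c_j(v_1,\dots,v_j)$ the $j$th derivative at $0$ of $\tau\mapsto f(\sum_i\tau^iv_i/i!)$.

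We shall use the condition

$$(\mathrm{MR})\qquad d(x,F)\le\mu\, d(g(x),C)\ \text{ near } 0, \text{ for some }\mu>0.$$

It holds under Robinson's qualification, hence under the Mangasarian–Fromovitz condition. By Hoffman's lemma it also holds when $g$ is affine and $C$ is polyhedral (see [5]).

**PROPOSITION 2.1.** *Suppose* (MR) *holds.*

(a) *Every $k$-critical sequence differs by $o(t^k)$ from a $k$-critical sequence in $F$. Thus $0$ is an essential local minimizer of order $k$ iff $f(x)\ge c\|x\|^k$ on $F$ near $0$ for some $c>0$.*

(b) *Condition $(\mathrm A_k)$ holds iff $(c_1,\dots,c_k)$ is lexicographically positive for each regular tangent jet.*

(c) *Suppose $f(x)\ge-o(\|x\|^k)$ on $F$, as is the case at a local minimizer. Then $(c_1,\dots,c_k)$ is lexicographically nonnegative for each regular tangent jet. Moreover, if $k\geq2$ and $c_1=\dots=c_{k-1}=0$, then*

$$f'(0)w+r\,c_k(v_1,\dots,v_{k-1},0)\ge0\quad\text{for each }(w,r)\in\widehat T^k(F,0,v_1,\dots,v_{k-1}).$$

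*Proof.* Near $0$, the functions $d(\cdot,F)$ and $d(g(\cdot),C)$ are comparable and $f$ is Lipschitzian. This gives (a). It also shows that a regular arc is $k$-critical iff its $k$-jet is tangent and $(c_1,\dots,c_k)$ is lexicographically nonpositive, which is (b). The first assertion of (c) follows from Taylor's formula. For the second one, if $x$ denotes the point (1), then $k!\,r'\tau^{-k}f(x)$ converges to the displayed expression. $\square$

So $(\mathrm A_k)$ is the necessary condition of order $k$ with its inequality made strict. When we speak of minimizing a function on a set $K$, we take $C=K$ and $g$ equal to the identity.

**PROPOSITION 2.2.** *Suppose* (MR) *holds and a local $C^k$-diffeomorphism $\Phi$ fixing $0$ carries a closed convex set $K$ onto $F$. Then $(\mathcal M)$ has a $k$-critical sequence, or a $k$-critical arc of a given multiplicity, iff the problem of minimizing $f\circ\Phi$ on $K$ has one.*

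*Proof.* The functions $\varphi\circ\Phi$ and $\max\{f\circ\Phi,d(\cdot,K)\}$ are comparable near $0$. Arcs are transported by the Taylor polynomials of degree $k$ of $\Phi$ and $\Phi^{-1}$. $\square$

The next lemma is the standard device of normalizing a sequence and its successive remainders. Its first two steps are those by which projective tangent vectors are produced in [21].

**LEMMA 2.3.** *Every sequence $x\to0$, $x\neq0$, has a subsequence of the form*

$$x=a_1e_1+\dots+a_re_r,\qquad a_j>0,\quad a_1\sim t,\quad a_{j+1}=o(a_j), \tag{2}$$

*where $e_1,\dots,e_r$ are fixed orthonormal vectors. Such a sequence has the following properties.*

(a) *A linear form $\ell$ either vanishes at each $e_j$, or satisfies $\ell(x)\sim\ell(e_j)a_j$ for the first $j$ with $\ell(e_j)\ne0$.*

(b) *If $P$ is a polyhedral cone and $d(x,P)=o(a_r)$, there is $\varepsilon>0$ such that $b_1e_1+\dots+b_\rho e_\rho\in P$ whenever $\rho\le r$, $b_j>0$, and $b_{j+1}\le\varepsilon b_j$ for $j<\rho$.*

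*Proof.* Take $e_1:=\lim x/t$ and $a_1:=\langle x,e_1\rangle$. If $x-a_1e_1$ does not vanish along a subsequence, repeat the construction with it in $e_1^\perp$. Assertion (a) is clear. It shows that, for each inequality $\ell\le0$ defining $P$, the first nonzero number $\ell(e_j)$, if any, is negative. This gives (b). $\square$

Our counterexamples rest on the following observation. Suppose (MR) holds and a certain coordinate of every $k$-critical sequence in $F$ has modulus $\asymp t^\alpha$, with $\alpha\le k$. By Proposition 2.1(a), that coordinate of a $k$-critical arc of multiplicity $m$ vanishes to order $m\alpha$. Hence *$m\alpha$ is an integer*.

**EXAMPLE 2.1.** For integers $n,p\ge2$ and $x\in\mathbb R^n$, set

$$G_2:=x_2^p-x_1^{p+1},\qquad G_i:=x_i^p-x_1^{p-1}x_{i-1}\quad(3\le i\le n).$$

These polynomials vanish on the curve $\Gamma$ given by $x_1=\tau$, $x_i=\tau^{1+p^{1-i}}$ $(i\geq 2)$. Let $t\downarrow 0$ and $x=O(t)$. Induction on $i$ gives two facts.

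(i) If $x_2=o(t)$ and $G_i=o(t^p)$ for $i\ge3$, then $x_i=o(t)$ for $i\ge2$.

(ii) If $|x_1|\asymp t$, $|x_2|\asymp t^{1+\delta}$ with $\delta>0$, and $G_i=o(t^{p+\delta})$ for $i\ge3$, then $|x_i|\asymp t^{1+\delta p^{2-i}}$ for $i\ge2$.

Applying (i), and then (ii) with $\delta=1/p$, we get

$$\|x\|\asymp t,\quad G_i=o(t^{p+1})\ \ (2\le i\le n)\quad\Longrightarrow\quad |x_n|\asymp t^{1+p^{1-n}}. \tag{3}$$

Now take $F=\mathbb R^n$ and $f:=\sum_iG_i^2-x_1^{2p+3}$. Since $f<0$ on $\Gamma$ for $\tau>0$, the origin is not a local minimizer. Yet by (3) the multiplicity of every $(2p+2)$-critical arc is a multiple of $p^{n-1}$. For $p=2$, condition $(\mathrm A_6)$ is therefore not sufficient. $\square$

In all later examples, $G_i$ and $\Gamma$ are taken with $p=2$.

## 3. Optimality conditions

We first remove the first-order part of the objective.

**LEMMA 3.1.** *Suppose that $f=L+\sigma$ on $F$ near $0$, where $L$ is $C^1$, $L(0)=0$, $L'(0)=0$, and $\sigma\ge0$. Let $F_0:=\{x\in F:\sigma(x)=0\}$ and suppose $d(x,F_0)\le c\,\sigma(x)$ on $F$ near $0$. If $F$ contains a $k$-critical sequence, so does $F_0$.*

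*Proof.* Along the given sequence, $\sigma(x)=o(t)$. A nearest point $x'$ in $F_0$ therefore satisfies $\|x'\|\sim t$ and $f(x')=L(x')\le L(x)+o(\sigma(x))\le f(x)$. $\square$

**PROPOSITION 3.2.** *Let $F$ be a polyhedral cone containing a $k$-critical sequence. Suppose that $k\le4$, or that $k=5$ and $F\cap\ker f_1$ is a linear subspace. Then there is a $k$-critical arc $\tau v+\tau^2w$, with $v\ne0$, which lies in $F$ for small $\tau$.*

*Proof.* If $f_1$ takes a negative value on $F$, a ray answers the question. Otherwise, by Hoffman's lemma and Lemma 3.1 with $\sigma=f_1$, we may suppose that the sequence lies in $P:=F\cap\ker f_1$. We shall find the arc in $P$.

Let $v:=\lim x/t$. If $k\le2$, the ray $\tau v$ is $k$-critical. If $k\ge3$, we may suppose $f_2\ge0$ on $P$, since otherwise a ray again suffices. Then $f_2(v)=0$ and $f_3(v)\le0$, which settles the case $k=3$.

Let $k=4$. For the same reason as before, we may suppose $f_3\ge0$ on $Y:=\{z\in P:f_2(z)=0\}$.

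*Step 1.* We recall why $Y$ is a finite union of polyhedral cones and

$$f_2(u)\ge c\,d(u,Y)^2\qquad(u\in P) \tag{4}$$

for some $c>0$ (cf. [18]). For a face $H$ of $P$, let $N_H$ be the normal cone to $P$ at the relative interior points of $H$, and let $Y_H:=\{u\in H:-f_2'(u)\in N_H\}$. By Euler's identity and the first-order condition at a minimizer, $Y$ is the union of the cones $Y_H$. Hoffman's lemma then gives

$$d(u,Y)\le c'\,d(-f_2'(u),N(P,u))\qquad(u\in P).$$

If $u\in P$ and $d(u,Y)=1$, Ekeland's principle provides $u'\in P$ with $\|u'-u\|\le\frac12$ and $d(-f_2'(u'),N(P,u'))\le2f_2(u)$. Hence $f_2(u)\ge1/(4c')$, and (4) follows by homogeneity.

Since $f_3\ge0$ on $Y$, we have $f(x)\ge c\,d(x,Y)^2-O(t^2)\,d(x,Y)-O(t^4)$. Therefore $d(x,Y_1)=O(t^2)$ for one polyhedral piece $Y_1$ of $Y$.

*Step 2.* Write $x$ as in (2), so that $e_1=v$, and suppose that each $a_j/t^2$ converges in $[0,\infty]$. Let $z:=\sum_{j\le\rho}a_je_j$ collect the terms for which the limit is infinite, and let $E$ be the span of $e_1,\dots,e_\rho$. Then $x=z+t^2w'$, where $w'\to w$ and $w$ is either $0$ or a positive multiple of $e_{\rho+1}$.

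As $d(z,Y_1)=o(a_\rho)$, Lemma 2.3(b) applies to $z$ and $Y_1$. In particular $z\in Y_1$, and $Y_1\cap E$ has interior points in $E$. Hence $f_2$ vanishes on $E$.

Set $\Theta(w):=f_2(w)+f_3'(v)w+f_4(v)$. Expanding $f(x)$, we get

$$t^2f_2'(z)w'+f_3(z)+t^4\Theta(w)\le o(t^4).$$

The first term is nonnegative because $z$ minimizes $f_2$ on $P$, and the second one is nonnegative because $z\in Y$. Thus

$$\Theta(w)\le0,\qquad f_2'(z)w'=O(t^2),\qquad f_3(z)=O(t^4),\qquad f_3(v)=0. \tag{5}$$

*Step 3.* We claim that $f_2'(e)w=0$ and $f_3'(v)e=0$ for each $e\in E$.

By Lemma 2.3(b), both $z+t^2w$ and $x-\frac12t^2w$ belong to $P$. Since $z$ minimizes $f_2$ on $P$,

$$0\le f_2'(z)w\le2f_2'(z)w'=O(t^2).$$

The first claim follows from Lemma 2.3(a), applied to $z$.

For the second claim, $f_3'(v)e_1=3f_3(v)=0$. If $2\le j\le\rho$, the points $z\pm\frac12a_je_j$ belong to $Y_1$, so that

$$0\le f_3(z\pm\tfrac12a_je_j)=O(t^4)\pm\tfrac12t^2a_j\,\big(f_3'(v)e_j+o(1)\big).$$

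As $a_j/t^2\to\infty$, this forces $f_3'(v)e_j=0$.

*Step 4.* Choose $b_\rho,b_{\rho-1},\dots,b_2$ successively large enough, and set $e:=\sum_{j=2}^\rho b_je_j$. By Lemma 2.3(b), the arc $\gamma(\tau):=\tau v+\tau^2(e+w)$ lies in $P$ for small $\tau$. By Steps 2 and 3,

$$f(\gamma(\tau))=\tau^4\Theta(e+w)+o(\tau^4)=\tau^4\Theta(w)+o(\tau^4).$$

By (5), $\gamma$ is 4-critical.

Finally, let $k=5$ and let $P$ be a subspace. The sequence is 4-critical, so $P$ contains a 4-critical arc $\gamma$ of the stated form. Either $f\circ\gamma$ is negative for small $\tau>0$, or $f(\gamma(\tau))=\beta\tau^5+o(\tau^5)$ for some $\beta$. In both cases one of $\gamma(\tau)$, $\gamma(-\tau)$ is 5-critical. $\square$

**EXAMPLE 3.1.** Inequality constraints do cost one order. On $F=\{(x,y)\in\mathbb R^n_+\times\mathbb R_+\}$, let

$$f:=\big(y^3+x_1x_2^3+x_1^5-3x_1^2x_2y\big)+x_2^5+\sum_{i\ge3}G_i^2-x_1^6 .$$

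The bracket is nonnegative by the arithmetic-geometric mean inequality. Along a 5-critical sequence in $F$, the bracket, $x_2^5$, and the $G_i^2$ are therefore $o(t^5)$. Hence $x_i=o(t)$ for $i\ge2$ by (i), then $y=o(t)$, and so $x_1\sim t$.

The equality case of the mean inequality now gives $y^3\sim x_1x_2^3\sim x_1^5$, whence $x_2\sim t^{4/3}$. By (ii) with $\delta=1/3$, the multiplicity of a 5-critical arc is a multiple of $3\cdot2^{n-2}$.

On the feasible curve $x_1=\tau$, $x_2=\tau^{4/3}$, $y=\tau^{5/3}$, $G_i=0$ $(i\ge3)$, one has $f=\tau^{20/3}-\tau^6$. Thus $0$ is not a local minimizer. $\square$

Curved cones cost one more order.

**PROPOSITION 3.3.** *Let $F$ be a product of a linear subspace and of finitely many semidefinite and second-order cones. If $k\le3$ and $F$ contains a $k$-critical sequence, then $F$ contains a regular $k$-critical arc.*

*Proof.* We may suppose that $F$ spans $X$ and, as above, that $f_1\ge0$ on $F$. Let $u:=x/t\to v$. For $k\le2$ the ray $\tau v$ is $k$-critical. Let $k=3$. We may suppose $f_2\ge0$ on $F\cap\ker f_1$.

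There is a decomposition $X=X_0\oplus X_1\oplus X_2$ such that $f_1$ vanishes on $X_0\oplus X_1$, the maps

$$\Delta_\theta(u_0+u_1+u_2):=u_0+\theta u_1+\theta^2u_2\qquad(\theta\ge0)$$

send $F$ into itself, and

$$\|u_2\|\le c\,f_1(u),\qquad\|u_1\|^2\le c\,\|u\|f_1(u)\qquad(u\in F). \tag{6}$$

It suffices to construct it in each factor. The subspace is put in $X_0$. On a semidefinite factor, $f_1(U)=\operatorname{tr}(\Lambda U)$ with $\Lambda\succeq0$. We take for $u_0,u_1,u_2$ the first diagonal, the off-diagonal, and the second diagonal blocks of $U$ relative to $\ker\Lambda\oplus\operatorname{im}\Lambda$. A second-order cone is put in $X_0$ if $f_1$ vanishes on it, and in $X_2$ if $f_1$ is positive on it off the origin. In the remaining case, suitable linear coordinates make it $\{u_0,u_2\ge0,\ \|u_1\|^2\le u_0u_2\}$, with $f_1=u_2$.

Along our sequence,

$$f_1(u)+tf_2(u)+t^2f_3(v)\le o(t^2). \tag{7}$$

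Since $u_0=\Delta_0u\in F\cap\ker f_1$, we have $f_2(u_0)\ge0$. By (6), $f_2(u)\ge-c'f_1(u)^{1/2}$, and (7) gives $f_1(u)=O(t^2)$. By (6) again, $\Delta_{1/t}u$ is bounded. We may suppose that it converges to $v+v'+v''\in F$, with $v\in X_0$, $v'\in X_1$, $v''\in X_2$.

Now $f_2(u)=f_2(u_0)+tf_2'(v)v'+o(t)$, so that (7) yields

$$f_2(v)=0,\qquad\beta:=f_1(v'')+f_2'(v)v'+f_3(v)\le0 .$$

The regular arc $\gamma(\tau):=\tau\Delta_\tau(v+v'+v'')$ lies in $F$, and $f(\gamma(\tau))=\beta\tau^3+o(\tau^3)$. $\square$

**EXAMPLE 3.2.** Let $F$ be the set of families of positive semidefinite matrices $\begin{pmatrix}a_i&x_i\\x_i&b_i\end{pmatrix}$, $2\le i\le n$. Each factor is also linearly isomorphic to a second-order cone. Write $x_1:=a_2$ and set

$$f:=\sum_{i\ge2}(a_ib_i-x_i^2)+(b_2-x_1^2)^2+\sum_{i\ge3}\big[(a_i-x_1)^2+(b_i-x_{i-1})^2\big]-x_1^5 .$$

Along a 4-critical sequence in $F$, each determinant and each square is $o(t^4)$. Hence $\|(x_1,\dots,x_n)\|\asymp t$ and $G_i=o(t^3)$ for $i\ge2$. By (3), the multiplicity of a 4-critical arc is a multiple of $2^{n-1}$. All the determinants and squares vanish on a feasible curve lying over $\Gamma$, so $0$ is not a local minimizer. $\square$

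**EXAMPLE 3.3.** For general convex sets, no bound on the multiplicity exists at order two. Let $N\ge2$ be an integer, $\alpha:=1+1/N$, and

$$F:=\{x\in\mathbb R^3:x_1\ge0,\ x_2\ge x_1^\alpha,\ x_3\ge x_2^{2/\alpha}\},\qquad f:=x_3-x_1^2-x_1^3 .$$

A 2-critical sequence in $F$ satisfies $x_3=x_1^2+o(t^2)$, hence $x_1\sim t$ and $x_2\sim t^\alpha$. The multiplicity of a 2-critical arc is thus a multiple of $N$, while $f(\tau,\tau^\alpha,\tau^2)<0$ for $\tau>0$. $\square$

Let us show that the growth rate of the multiplicity in Example 2.1 is the right one. Denote by $m(k,n)$ the least $m$ such that every unconstrained $C^k$ problem on $\mathbb R^n$ having a $k$-critical sequence has a $k$-critical arc of multiplicity at most $m$.

We use standard facts about semialgebraic functions and Puiseux series [3]. The *index* of a Puiseux series is the least common denominator $N$ of its exponents. Such a series has $N$ distinct conjugates, obtained by multiplying $t^{1/N}$ by the $N$th roots of unity.

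**THEOREM 3.4.** *For $k\ge4$ and $n\ge2$,*

$$(\lfloor k/2\rfloor-1)^{n-1}\le m(k,n)\le(k-1)^{n-1},\qquad m(k,2)=\lfloor k/2\rfloor-1 .$$

*The upper bound $(k-1)^{n-1}$ also holds for minimization on $F=\mathbb R^l\times\mathbb R_+^{n-l}$.*

*Proof.* The lower bound is trivial for $k\le5$. Otherwise it follows from Example 2.1 with $p=\lfloor k/2\rfloor-1$.

For the upper bounds we may replace $f$ by its Taylor polynomial of degree $k$. For $t>0$, choose semialgebraically a minimizer $x(t)$ of

$$f^t(x):=f(x)+t(x_1^k+\dots+x_n^k)$$

on $\{x\in F:\|x\|_\infty=t\}$. The semialgebraic function $t^{-k}f^t(x(t))$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. This limit is nonpositive, since a $k$-critical sequence exists.

For small $t$, $x(t)$ is a Puiseux series, of index $N$ say. Each of its coordinates is either identically equal to one of $0,t,-t$, or never equal to any of them. Let $J$ be the set of coordinates of the second kind, so that $|J|\le n-1$. If $J$ is empty, then $N=1$.

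Otherwise these coordinates solve the equations $\partial_jf^t=0$, $j\in J$, which have coefficients in $\mathbb R[t]$ and degree $k-1$. The resultant of their forms of top degree is a nonzero polynomial in $t$, because its leading coefficient is the resultant of the forms $kx_j^{k-1}$. By Bézout's theorem there are at most $(k-1)^{|J|}$ solutions in complex Puiseux series. The conjugates of $x(t)$ are solutions, so $N\le(k-1)^{n-1}$. A truncation of $x(\tau^N)$ is a $k$-critical arc of multiplicity $N$.

Now let $F=\mathbb R^2$. We may suppose that no ray is $k$-critical. Then the lowest nonzero form $f_d$ is nonnegative, and $d$ is even. This form vanishes at the initial direction $v$ of the arc just found. If $d\ge k-1$, one of the rays $\pm\tau v$ would be $k$-critical. Hence $d/2\le\lfloor k/2\rfloor-1$.

Choose coordinates with $v=(1,0)$ and $f_d(0,1)>0$. The polynomial $f(t,\cdot)$ has exactly $d$ Puiseux roots of positive order, counted with multiplicity, and conjugation permutes them. It suffices to find a real series $y$ of positive order and of index at most $d/2$ such that $f(t,y)\le o(t^k)$.

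Suppose first that $f(t,y)<0$ for some real series $y$ of positive order. Since $f(0,\cdot)>0$ on a punctured neighborhood of $0$, this series lies between two consecutive real roots $y_1<y_2$ of positive order. If they are not conjugate, one of them has index at most $d/2$. If they are conjugate, of index $N\le d$, the conjugation must be $t^{1/N}\mapsto-t^{1/N}$, since both are real. Their midpoint then has index at most $N/2$, and $f$ is negative there.

Suppose next that $f(t,y)\ge0$ for all such series. Among the real series $y=o(t)$ with $f(t,y)=o(t^k)$, take one of least index $N$. We may assume $N>1$. Write $y=a+bt^\alpha+\cdots$, where $bt^\alpha$ is the first term at which the common denominator of the exponents reaches $N$. By minimality, $f(t,a)$ has order at most $k$. Therefore

$$f(t,a+\xi t^\alpha)=t^\nu Q(\xi)+o(t^\nu),\qquad\nu\le k,$$

where $Q$ is a nonzero real polynomial. We have $Q\ge0$ and $Q(b)=0$, so $b$ is a multiple root of $Q$. Thus at least two roots of $f(t,\cdot)$, counted with multiplicity, begin with $a+bt^\alpha$. This truncated series has $N$ conjugates, whence $2N\le d$. $\square$

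## 4. Application to mathematical programming

We call $(\mathcal M)$ a *nonlinear program* if it has finitely many scalar constraints $g_i=0$ or $g_i\le0$. Inactive constraints are discarded. Near $0$, the function $\varphi$ is then comparable to

$$\psi:=\max\{0,\ \max_{i\in I}h_i\},$$

where the finite family $(h_i)$ consists of $f$, the $g_i$, and the opposites of the equality constraints. In particular $h_i(0)=0$. The program is *convex* if all the $h_i$ are convex.

Let $h$ be convex and of class $C^s$ near $0$, and let $e$ be a unit vector. The *line order* of $h$ along $e$ is the least $\omega\in\{2,\dots,s\}$ with $h^{(\omega)}(0)e^\omega\ne0$, or $\infty$ if there is none. By convexity, finite line orders are even.

**PROPOSITION 4.1.** *Let $(h_i)_{i\in I}$ be a finite family of convex $C^s$ functions near $0\in\mathbb R^n$, with $h_i(0)=0$, and let $1\le k\le s<\infty$. Suppose that $\psi(x)=o(t^k)$ along some sequence $x\to0$, $x\neq0$. Then there are a regular arc $\gamma$ with at most $n$ nonzero terms and a number $q>k$ such that*

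$$\psi(\gamma(\tau))=O(\tau^q)+o(\tau^s).$$

*Here $q$ is either a product of at most $n$ finite line orders of the $h_i$, or $\infty$, in which case the first term is absent.*

*Proof.* Write $x$ as in (2). Since $\psi$ is Lipschitzian, we may delete the terms which are $o(t^k)$, and so suppose that $t^k=O(a_j)$ for each $j$. We may also suppose that all the ratios $a_j^\omega/a_l^{\omega'}$ with $1\le\omega,\omega'\le s$ converge in $[0,\infty]$. Put $\ell_i:=h_i'(0)$ and $D_i:=h_i-\ell_i\ge0$. Let $\omega_{il}$ be the line order of $h_i$ along $e_l$.

*Step 1.* We show that no cancellation occurs in $D_i(x)$:

$$a_l^{\omega_{il}}=O(D_i(x))+o(t^s)\qquad\text{whenever }\omega_{il}<\infty. \tag{8}$$

Fix $i$, let $M$ be the largest of the left-hand sides, and let $l$ be the first index for which $\omega:=\omega_{il}$ is finite and $a_l^{\omega}\asymp M$. Write $x=\sum_{j<l}a_je_j+a_lu$, so that $u\to e_l$, and set $b:=a_l/l$. The point $bu$ is the mean of $x$ and of the points $-a_je_j$, $j<l$. By convexity and the choice of $l$,

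$$D_i(bu)\le D_i(x)+\sum_{j<l}D_i(-a_je_j)=D_i(x)+o(M)+o(t^s).$$

On $[0,1]$, the function $\theta\mapsto b^{-\omega}D_i(\theta bu)$ differs uniformly by $o(1)$ from a polynomial of degree $\omega$ whose top coefficient has a nonzero limit. By equivalence of norms on polynomials of that degree, its supremum stays away from $0$. The function is nonnegative and nondecreasing, so the supremum is attained at $\theta=1$. Hence $M=O(D_i(bu))$, and (8) follows.

*Step 2.* Let $I_0$ be the set of $i$ such that $\ell_i$ vanishes at each $e_j$. For $i\in I_0$ we have $D_i(x)=o(t^k)$. For $i\notin I_0$, let $j(i)$ be the first $j$ with $\ell_i(e_j)\ne0$. Since $\ell_i(x)+D_i(x)\le o(a_{j(i)})$, Lemma 2.3(a) gives $\ell_i(e_{j(i)})<0$ and $D_i(x)=O(a_{j(i)})$. By (8), whenever $\omega_{il}<\infty$,

$$a_l^{\omega_{il}}=o(t^k)\quad(i\in I_0),\qquad a_l^{\omega_{il}}=O(a_{j(i)})\quad(i\notin I_0). \tag{9}$$

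Form a weighted directed graph on $\{1,\dots,r\}$. It has an arrow of weight $1$ from $j+1$ to $j$ for each $j<r$. It has an arrow of weight $\omega_{il}$ from $l$ to $j(i)$ whenever $i\notin I_0$ and $\omega_{il}<\infty$. For each arrow of weight $\omega$ from $l$ to $j$ we have $a_l^\omega=O(a_j)$.

Let $\nu_j$ be the least product of the weights along a path from $1$ to $j$, with $\nu_1:=1$, and $\nu_j:=\infty$ if there is no path. Then

$$1=\nu_1\le\nu_2\le\dots\le\nu_r,\qquad\nu_{j(i)}\le\omega_{il}\nu_l\quad(i\notin I_0,\ l\le r), \tag{10}$$

and $t^{\nu_j}=O(a_j)$ when $\nu_j$ is finite. By (9),

$$q:=\inf\{\omega_{il}\nu_l:i\in I_0,\ l\le r\}>k .$$

Optimal paths can be taken without repeated vertices. So $q$, if finite, is a product of at most $r\le n$ line orders.

*Step 3.* For numbers $\lambda_j\ge1$, consider the regular arc

$$\gamma(\tau):=\sum_{\nu_j<\infty}\lambda_j\tau^{\nu_j}e_j .$$

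By convexity, $D_i(\gamma(\tau))\le\sum_{\nu_l<\infty}D_i(r\lambda_l\tau^{\nu_l}e_l)$. If $\omega_{il}=\infty$, the $l$th term is $o(\tau^s)$. Otherwise it is at most $c\lambda_l^s\tau^{\omega_{il}\nu_l}$ for small $\tau$, with $c$ independent of the $\lambda_j$. Hence $h_i(\gamma(\tau))=O(\tau^q)+o(\tau^s)$ for $i\in I_0$.

Let $i\notin I_0$ and $j:=j(i)$. If $\nu_j=\infty$, then (10) gives $\ell_i(\gamma(\tau))=0$ and $D_i(\gamma(\tau))=o(\tau^s)$. If $\nu_j<\infty$, the equality $\omega_{il}\nu_l=\nu_j$ requires $\nu_l<\nu_j$. Therefore, after increasing $c$,

$$h_i(\gamma(\tau))\le\tau^{\nu_j}\Big[\lambda_j\ell_i(e_j)+c\sum_{l>j,\ \nu_l=\nu_j}\lambda_l+c\sum_{\nu_l<\nu_j}\lambda_l^s+o(1)\Big]+o(\tau^s).$$

Choose the $\lambda_j$ in the order of increasing $\nu_j$, and of decreasing $j$ in case of ties. When $\lambda_j$ is chosen, both sums are already fixed. Since $\ell_i(e_j)<0$, a large $\lambda_j$ makes the bracket negative for every $i$ with $j(i)=j$. Then $h_i(\gamma(\tau))\le o(\tau^s)$ for all $i\notin I_0$. $\square$

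We turn to nonconvex programs without linear independence.

**PROPOSITION 4.2.** *Suppose a nonlinear program has a $k$-critical sequence. If $k\le2$, or if $k=3$ and there is exactly one Lagrange multiplier at $0$, then it has a regular $k$-critical arc.*

*Proof.* Let $v:=\lim x/t$, so that $h_i'(0)v\le0$ for all $i$. For $k=1$, take the ray $\tau v$. For $k=2$, the linear system

$$h_i'(0)w+\tfrac12h_i''(0)vv\le0\qquad\text{for those $i$ with }h_i'(0)v=0$$

is satisfied up to $o(1)$ by $w=x/t^2$. Since polyhedral cones are closed, it has a solution $w$, and $\tau v+\tau^2w$ is 2-critical.

Let $k=3$, let $y$ be the multiplier, and set $L:=f+\langle y,g\rangle$. Let $F_0$ be obtained from $F$ by turning the inequalities with $y_i>0$ into equalities. Uniqueness of $y$ means that the system defining $F_0$ satisfies the Mangasarian–Fromovitz condition, and it implies that condition for $F$ [17]. By Proposition 2.1(a) and Lemma 3.1 with $\sigma=-\langle y,g\rangle$, we may suppose that the sequence lies in $F_0$.

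Let $T$ be the linearized cone of $F_0$. For $v\in T$, let $W(v)$ be the polyhedron of those $w$ for which $g_i'(0)w+\frac12g_i''(0)vv$ vanishes for the equalities of $F_0$ and is nonpositive for its inequalities with $g_i'(0)v=0$. By the qualification, $W(v)$ is nonempty. For the same reason, given $w\in W(v)$, one can choose $u$ so that

$$\gamma(\tau):=\tau v+\tau^2w+\tau^3u$$

satisfies the constraints of $F_0$ up to $o(\tau^3)$. For such an arc,

$$f(\gamma(\tau))=\tau^2L_2(v)+\tau^3\big(L_2'(v)w+L_3(v)\big)+o(\tau^3). \tag{11}$$

We may therefore suppose that $L_2\ge0$ on $T$.

Take again $v=\lim x/t\in T$. By Hoffman's lemma, the distance from $(x-tv)/t^2$ to $W(v)$ tends to $0$. Now $W(v)$ is the sum of a polytope and of its recession cone. Along a subsequence we thus have

$$x=z+t^2w+o(t^2),\qquad z=tv+t^2e,$$

with $w\in W(v)$ fixed and $e$ varying in the recession cone. As $z/t\to v$, we have $z\in T$ eventually. Then

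$$o(t^3)\ge L(x)=L_2(z)+t^3\big(L_2'(v)w+L_3(v)\big)+o(t^3),\qquad L_2(z)\ge0 .$$

Hence $L_2(v)=0$ and $L_2'(v)w+L_3(v)\le0$. By (11), the corresponding arc is 3-critical. $\square$

**EXAMPLE 4.1.** In $\mathbb R^n\times\mathbb R$, minimize $z-x_1^4$ subject to $\pm G_i(x)\le z$, $2\le i\le n$. The Mangasarian–Fromovitz condition holds. A feasible 3-critical sequence has $z=o(t^3)$ and $G_i=o(t^3)$. By (3), the multiplicity of a 3-critical arc is a multiple of $2^{n-1}$. The curve $\Gamma\times\{0\}$ shows that $0$ is not a local minimizer. $\square$

**EXAMPLE 4.2.** Add the constraint $x_1\ge0$ and take the objective $x_1z+z^2-x_1^5$. The qualification persists and $f'(0)=0$, so $0$ is the only multiplier. A feasible 4-critical sequence has $z=o(t^2)$, hence $x_1\sim t$ by (i), hence $z=o(t^3)$. As before, the multiplicity of a 4-critical arc is a multiple of $2^{n-1}$, and $0$ is not a local minimizer. $\square$

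We can now state the main result. Recall that the constraint $g(x)\in C$ is *nondegenerate* at $0$ if $g'(0)X$ and the lineality space of $T(C,g(0))$ together span $Z$.

**THEOREM 4.3.** *Attach a number $k^*$ to each of the following classes of finite dimensional problems.*

| | Class | $k^*$ |
|---|---|---|
| 1 | Convex nonlinear programs, with no qualification | $\infty$ |
| 2 | Nonlinear programs with independent active gradients and a strictly complementary multiplier | 5 |
| 3 | Nonlinear programs with independent active gradients, or with affine constraints | 4 |
| 4 | Nonlinear programs with exactly one multiplier | 3 |
| 5 | Nondegenerate problems in which $C$ is a product of $\{0\}$, semidefinite cones, and second-order cones | 3 |
| 6 | Nonlinear programs, with or without the Mangasarian–Fromovitz condition | 2 |
| 7 | Problems with an arbitrary closed convex set $C$ | 1 |

(a) *If $k\le k^*$ and the data are of class $C^k$, then $0$ is an essential local minimizer of order $k$ iff $(\mathrm A_k)$ holds.*

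(b) *If $k>k^*$, then for each $n\ge2$ the class contains a problem in at most $3n$ variables, with polynomial $f$ and $g$ and satisfying* (MR), *for which $0$ is not a local minimizer although every $k$-critical arc has multiplicity at least $2^{n-1}$. In particular, $(\mathrm A_k)$ is not sufficient.*

*Proof.* (a) Given a $k$-critical sequence, we must find a regular $k$-critical arc. In class 1 use Proposition 4.1 with $s=k$. In classes 4 and 6 use Proposition 4.2. In class 7 take the ray in a limit direction of the sequence, $\varphi$ being Lipschitzian.

In classes 2, 3, and 5, condition (MR) holds and $F$ is locally $C^k$-diffeomorphic to a cone, so Propositions 2.1(a) and 2.2 apply. In classes 2 and 3 the cone is polyhedral. Under strict complementarity, its intersection with the kernel of the derivative of the objective is a subspace. Proposition 3.2 gives the arc.

In class 5, the set $C$ is locally the inverse image, under a smooth submersion $\Xi$ with $\Xi(g(0))=0$, of a cone of the same type. Nondegeneracy says that $\Xi\circ g$ is a submersion [5, sections 3.4.4 and 4.6.1]. Proposition 3.3 gives the arc.

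(b) A $k$-critical arc is $(k^*+1)$-critical. For classes 2 to 7, use respectively Examples 2.1 (with $p=2$), 3.1, 4.2, 3.2, 4.1, and 3.3 (with $N=2^{n-1}$). $\square$

In class 1 it is not enough that the constraints be convex. Replacing $z$ by $z-M\|x\|^2$ in Example 4.1, with $M$ large, makes them convex near $0$. Nor can the finite smooth description of $F$ be dropped. The linear function $x_3$ on the convex set $\{x_1\ge0,\ x_2\ge x_1^{3/2},\ x_3\ge x_2^2\}$ has feasible 2-critical sequences. They all satisfy $t^{3/2}=O(x_2)$ and $x_2=o(t)$, so no regular arc is 2-critical.

The description of $q$ in Proposition 4.1 has a further consequence, for which the solution need not be isolated.

**COROLLARY 4.4.** *Let $(h_i)_{i\in I}$ be a finite family of convex analytic functions on an open convex set $\Omega\subset\mathbb R^n$. Let $\psi:=\max\{0,\max_ih_i\}$, and suppose that $S:=\psi^{-1}(0)$ is nonempty, of codimension $\kappa$. There is a positive integer $q$ such that, near each point of $S$ and for some $c>0$,*

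$$d(x,S)^q\le c\,\psi(x), \tag{12}$$

*while no smaller real exponent is valid near any boundary point of $S$ in $\Omega$. For polynomials of degree at most $d$, where $d\geq1$, the values which $q$ can take are exactly the products $\omega_1\cdots\omega_r$ with $0\le r\le\kappa$ and with each $\omega_j$ even, $2\le\omega_j\le d$.*

*Proof.* Let $A$ be the affine hull of $S$ and let $x_0$ be a relative interior point of $S$. Let $I'$ be the set of $i$ such that $h_i$ vanishes on $S$. By analyticity these functions vanish on $A\cap\Omega$. By convexity the other ones are negative at $x_0$. Moving towards $x_0$, we obtain, locally,

$$d(a,S)\le c\,\psi(a)\qquad(a\in A\cap\Omega). \tag{13}$$

If $\kappa=0$, this proves the result with $q=1$, since $\psi$ is locally Lipschitzian.

Let $\kappa\ge1$ and let $V$ be the space of directions orthogonal to $A$. The function $y\mapsto\psi(x_0+y)$ has an isolated zero at $0\in V$, and near that point only the indices in $I'$ matter. By the Łojasiewicz inequality [2], there is a least positive integer $q$ such that $\|y\|^q=O(\psi(x_0+y))$.

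If $q\ge2$, apply Proposition 4.1 in $V$ with $k=q-1$ and $s=q$. The number it provides is greater than $q-1$. It cannot exceed $q$, in view of the growth just stated. So $q$ is a product of at most $\kappa$ line orders, and

$$\psi(x_0+\gamma(\tau))\asymp\tau^q\asymp d(x_0+\gamma(\tau),S)^q \tag{14}$$

along a regular arc in $V$. If $q=1$, then (14) holds along any ray in $V$.

Let $x=a+y$, with $a\in A$ and $y\in V$, be close to a given point of $S$. For a fixed small $\theta>0$ we can write $x_0=\theta a+(1-\theta)a'$ with $a'\in S$. Convexity gives $\psi(x_0+\theta y)\le\theta\psi(x)$, whence $\|y\|^q=O(\psi(x))$. By (13), $d(x,S)=O(\|y\|+\psi(x))$, and (12) follows.

By (12) and (14), $q$ does not depend on $x_0$. Since relative interior points are dense in $S$, (14) also shows that $q$ is optimal everywhere.

For polynomials, finite line orders are at most $d$. Conversely, consider the system

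$$x_j^{\omega_j}-x_{j+1}\le0\ \ (j<r),\qquad x_r^{\omega_r}\le0,\qquad\pm x_j\le0\ \ (r<j\le\kappa),$$

with only the last group present if $r=0$. Estimating $x_r,\dots,x_1$ in turn gives (12) with $q=\omega_1\cdots\omega_r$. For $r\geq1$, the arc $x_1=\tau$, $x_{j+1}=x_j^{\omega_j}$ $(j<r)$, with the other coordinates zero, shows that this exponent is optimal. $\square$

## 5. Comparisons with other works

Let us first return to [21]. Its sufficient condition of order two applies to arbitrary sets because it requires strict inequality on the asymptotic cone too. That requirement is not necessary for quadratic growth: if $f'(0)=0$, no nonzero asymptotic vector meets it. The nonstrict asymptotic inequalities do not improve the limits of Theorem 4.3. Indeed, in each of our counterexamples to sufficiency, $f(x)\ge-O(\|x\|^{k+1})$ on $F$ for $k=k^*+1$, so the projective conditions of Proposition 2.1(c) hold as well. Fractional exponents, as in [21, Example 3.3], are thus unnecessary up to order $k^*$ and unavoidable afterwards.

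Three cases of Theorem 4.3(a) are known in substance. Class 7 is the first-order test. Class 6 is the primal form of the second-order theory of Ben-Tal [1] and Ioffe [15], which was extended to second-order regular sets in [4]. Class 2 reduces to the unconstrained fourth-order test (see [8], [9]). To our knowledge, classes 1, 3, 4, and 5 at orders above two, and the exponential lower bounds in (b), are new. The results of [7], [10], and [14] along arcs concern necessary conditions. Studniarski [23] characterizes growth of any order by lower limits over all sequences, whereas $(\mathrm A_k)$ involves only $k$ vectors. In [11] the growth order of an analytic energy is expressed through arcs of all multiplicities. Theorem 3.4 bounds the multiplicities which have to be examined.

The distinction between regular and singular contact is familiar in complex analysis, where the cusp underlying Example 2.1 for $n=p=2$ is a standard example. McNeal and Mernik [20] show that regular type four implies singular type four on pseudoconvex hypersurfaces, which parallels class 2. For a single smooth convex function, lines already detect the order of contact, by results of Schulz [22] and McNeal [19]. Step 1 of Proposition 4.1 is a version of that fact. Lines do not suffice for systems, as $x^2\le y$, $y^2\le0$ shows, and Steps 2 and 3 supply the arcs which replace them.

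Counting the conjugates of a curve of critical points, as in the general upper bound of Theorem 3.4, follows the approach to Łojasiewicz exponents of Gwoździewicz [12] and Kollár [16]. Chains of monomial equations are a usual source of extremal examples there. The two bounds of that theorem have the same order $k^{n-1}$ for fixed $n$, but we have not determined $m(k,n)$ when $n\ge3$ and $k\ge6$.

Finally, error bounds with exponents which are powers of two were obtained for convex quadratic systems by Wang and Pang [24]. For convex polynomials of degree at most $d$, Borwein, Li, and Yao [6] obtain the exponent

$$\min\Big\{\tfrac12\big((2d-1)^n+1\big),\ \tbinom{n-1}{\lfloor(n-1)/2\rfloor}d^n\Big\},$$

and chains like the one in our last proof are known to produce exponential growth. Corollary 4.4 gives the bound $d^\kappa$, which is attained for even $d$, together with the full list of exponents that occur.
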